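# Cross-Channel Unlabeled Sensing over Modulated Signal Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-channel unlabeled sensing, $M$ signals are reconstructed from samples that have lost their channel labels. Known guarantees under the restricted full rank property (RFRP) require a number $N$ of samples per channel that is linear in $M$. We ask what happens if each sample is multiplied by a known gain before shuffling, and find that the dependence on $M$ disappears. Let each signal lie in a finite union of subspaces that satisfy the $k$-RFRP and whose pairwise sums satisfy the $K$-RFRP. For generic gains, $N\ge K+k+5$ samples then determine all signals and their labels, even if the time stamps are lost too. Below $K+k$ samples, there are such unions for which no gains work. For $k$-sparse signals in an RFRP dictionary, the worst-case threshold lies between $3k$ and $3k+5$. For generic $k$-dimensional subspaces without modulation and $M\ge4$, the threshold is exactly $2k+1$.

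## 1. Introduction

*Unlabeled sensing* is the recovery of a signal from measurements of unknown order. For a generic $k$-dimensional subspace, $2k$ measurements suffice [3], [4], [5], and the same holds for $k$-sparse signals in a generic dictionary [6]. Structured matrices can behave differently, as the Toeplitz case shows [7]. In *cross-channel unlabeled sensing* [2], the matrix is block diagonal and samples are exchanged between $M$ channels. Koka, Tsakiris, Béjar Haro and Muma [1] gave each channel its own subspace. They proved that $N\ge MK$ samples determine distinct signals up to renaming when all pairwise sums of the subspaces satisfy the $K$-RFRP.

More is known when the channels share one subspace of dimension $k\ge2$, since the task is then to recover a point set from its projections. Under the RFRP, $(k-1)M+1$ samples suffice [8]. For a generic subspace, $O(k\log M\log\log M)$ samples suffice by [10], which builds on [9] and on lemmas of Hair and Sahai. Some growth is unavoidable, because every shared subspace needs $N>(k-1)\log_2M$ [8].

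The model of [1] suggests a way around this barrier. Multiplying the samples by known gains gives each channel its own subspace, and the RFRP of that subspace is preserved. Diagonal modulation is a familiar device in phase retrieval and compressed sensing [11], [12]. We ask how many shuffled samples it requires when the signal model is fixed, satisfies only the RFRP, and the gains alone are generic.

**Main Contributions:** (i) Theorem 1 replaces $MK$ by $K+k+5$ for modulated unions of subspaces. (ii) Corollary 2 gives the bound $3k+5$ for sparse signals with unknown supports, and Theorem 2 gives $2k+1$ when each channel has its own generic dictionary. (iii) Propositions 1 and 2 show that the first two bounds are optimal to within five samples and that the third is optimal.

**Notation:** A multi-channel signal is a matrix $\boldsymbol X=(\boldsymbol x_1\cdots\boldsymbol x_M)\in\mathbb C^{N\times M}$. A *position* $j=(i,m)$ is a row $i$ in a channel $m$, and $x_j$ is the entry there. The entrywise product is $\circ$, and $a_+=\max\{a,0\}$. A statement holds *generically* if it holds outside the zero set of a nonzero polynomial. We often use that a matrix with polynomial entries is generically injective as soon as it is injective at one point.

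## 2. Cross-Channel Unlabeled Sensing: Extension to Modulated Subspaces

We allow every permutation of the samples. This includes the row-wise shuffles of [1], [2].

**Definition 1 (Shuffled Modulated Signal).** Let $\boldsymbol G\in\mathbb C^{N\times M}$ be a known matrix of *gains*. A shuffled modulated signal is any rearrangement of the $NM$ entries of $\boldsymbol G\circ\boldsymbol X$.

The next definition is an equivalent form of the one in [1].

**Definition 2 ($K$-Restricted Full Rank Property).** For $K\le N$, a subspace of $\mathbb C^N$ satisfies the $K$-RFRP if each of its nonzero vectors has fewer than $K$ zero entries.

In a subspace with the $k$-RFRP, the vectors that vanish at $r$ given coordinates form a space of dimension at most $(k-r)_+$. Hence each of its subspaces of dimension $d\ge1$ is not identically zero at $N-k+d$ or more coordinates.

**Theorem 1.** *Let $1\le k\le K$. For $m=1,\dots,M$, let $\mathcal F_m$ be a finite family of subspaces of $\mathbb C^N$. Suppose that i) every member of $\mathcal F_m$ satisfies the $k$-RFRP, ii) the sum of any two members of $\mathcal F_m$ satisfies the $K$-RFRP, and iii) $N\ge K+k+5$.*

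*Then a generic $\boldsymbol G$ has the following property. If $\boldsymbol x_m,\boldsymbol x'_m\in\bigcup\mathcal F_m$ for all $m$, and $\boldsymbol G\circ\boldsymbol X$ and $\boldsymbol G\circ\boldsymbol X'$ have the same multiset of entries, then $\boldsymbol X=\boldsymbol X'$.*

*Proof.* **Step 1: Reduction to one linear system.** Channels with $\boldsymbol x_m=\boldsymbol x'_m$ can be cancelled from both multisets. There are finitely many choices for the remaining channels, their subspaces and the permutation that matches their entries. We may therefore fix $\mathcal E_m,\mathcal E'_m\in\mathcal F_m$ and a permutation $\pi$ of the positions. It suffices to show that, for generic $\boldsymbol G$, every solution of

$$
g_j\,x'_j=g_{\pi(j)}\,x_{\pi(j)}\quad\text{for all }j,\qquad (\boldsymbol x_m,\boldsymbol x'_m)\in\mathcal E_m\times\mathcal E'_m, \tag{1}
$$

has $\boldsymbol x_m=\boldsymbol x'_m$ for at least one $m$.

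Extreme gains turn an equation of (1) into $x'_j=0$ or $x_{\pi(j)}=0$, to which the RFRP applies. The difficulty is that the gain ratios multiply to one around each cycle of $\pi$, so these limits cannot be chosen independently. In return, each cycle $\mathcal C$ constrains $\boldsymbol V=\boldsymbol X'-\boldsymbol X$. Summing (1) over it gives

$$
\sum_{j\in\mathcal C}g_jv_j=0. \tag{2}
$$

For a set $\mathcal A$ of channels, let $c(\mathcal A)$ be the number of cycles, including fixed points, that lie entirely in $\mathcal A$.

**Step 2: The case of many cycles.** Suppose that $c(\mathcal A)\ge K|\mathcal A|$ for some nonempty $\mathcal A$, and take $\mathcal A$ minimal. Each nonempty $\mathcal B\subset\mathcal A$ meets $c(\mathcal A)-c(\mathcal A\setminus\mathcal B)\ge K|\mathcal B|$ of the cycles in $\mathcal A$. By Hall's theorem, we can assign to each $m\in\mathcal A$ exactly $K$ of these cycles that meet channel $m$, using no cycle twice.

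In each assigned cycle, put gain $1$ at one position of the assigned channel. Put gain $0$ everywhere else. Then (2) says that $\boldsymbol v_m\in\mathcal E_m+\mathcal E'_m$ has $K$ zeros for each $m\in\mathcal A$, so it vanishes by ii). The equations (2) of the cycles in $\mathcal A$ thus define an injective map on $\bigoplus_{m\in\mathcal A}(\mathcal E_m+\mathcal E'_m)$ for one $\boldsymbol G$, and hence for generic $\boldsymbol G$. This settles the case.

From now on we assume

$$
c(\mathcal A)<K|\mathcal A|\quad\text{for every nonempty }\mathcal A. \tag{3}
$$

We will find one $\boldsymbol G$ for which (1) has only the zero solution. The same then holds for generic $\boldsymbol G$.

**Step 3: Levels and roots.** An *option* for a cycle consists of a nonempty set of its positions, called *exposed*, and one exposed position $\rho$, called the *root*. The other positions are *hidden*. For an exposed $j$, let $j^+$ and $j^-$ be the next and the previous exposed position along the cycle. A cycle is *lone* if only its root is exposed, in which case $\rho^\pm=\rho$.

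Given an option for each cycle, let $r_m,r_m^+,r_m^-$ count the cycles for which $\rho,\rho^+,\rho^-$, respectively, lies in channel $m$. We will also give each channel a real *level* $\gamma_m\ge0$, and write $\gamma(j)$ for the level of the channel containing $j$. We claim that levels and options can be chosen so that:

- (a) in each cycle, every hidden position has a strictly higher level than the root;
- (b) $r_m\ge K$ whenever $\gamma_m>0$;
- (c) $r_m^\pm\le\min\{r_m,K\}+5$ for all $m$.

We first choose the options at random. Given levels $\boldsymbol\gamma$ and a cycle $\mathcal C$, draw $\theta$ uniformly from $[0,1]$. Expose those $j\in\mathcal C$ with $\gamma(j)\le\theta+\min_{\mathcal C}\gamma$, and choose the root uniformly among them. Then $\rho^+$ and $\rho^-$ are also uniform on the exposed set, so $r_m,r_m^+,r_m^-$ have a common expectation $\mu_m(\boldsymbol\gamma)$. It is continuous in $\boldsymbol\gamma$, since each exposed set arises from an interval of $\theta$ whose endpoints vary continuously.

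Consider the map of $[0,M]^M$ to itself that replaces $\gamma_m$ by $\gamma_m+\mu_m(\boldsymbol\gamma)-(K+3)$, truncated to $[0,M]$. By Brouwer's theorem it has a fixed point. There, $\mu_m\ge K+3$ if $\gamma_m>0$, and $\mu_m\le K+3$ if $\gamma_m<M$.

Suppose that some level equals $M$. Then one of the intervals $[\ell-1,\ell)$, $\ell=1,\dots,M$, contains no level. Positions in $\mathcal A=\{m:\gamma_m\ge\ell\}$ can be exposed only in cycles that lie entirely in $\mathcal A$. Thus $c(\mathcal A)=\sum_{m\in\mathcal A}\mu_m\ge(K+3)|\mathcal A|$, contradicting (3). We conclude that

$$
\mu_m\le K+3\ \text{ for all }m,\qquad \mu_m=K+3\ \text{ if }\gamma_m>0. \tag{4}
$$

**Step 4: Rounding.** We round these distributions by the method of Beck and Fiala [13]. Let $w_o$ be the current probability of option $o$, and call $o$ *fractional* if $0<w_o<1$. Only fractional probabilities will change, so (a) is preserved.

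Let $f$ be the number of fractional options minus the number of cycles that have one. This is the dimension of the space of changes that preserve the total probability in each cycle. Summing over fractional options only, define

$$
a_m=\sum_{o:\ \rho\text{ in channel }m}w_o,\qquad b_m^\pm=\sum_{o:\ \rho^\pm\text{ in channel }m}(1-w_o).
$$

A cycle with a fractional option has at least two, so $\sum_ma_m\le f$. Also $\sum_mb_m^+=\sum_mb_m^-=f$.

Call the count $r_m$ *critical* if $a_m>3$, and call $r_m^\pm$ critical if $b_m^\pm\ge3$. While $f>0$, fewer than $f/3+f/3+f/3=f$ counts are critical. Some nonzero direction of change therefore preserves all their expectations. Follow it until a probability reaches zero, which decreases $f$, and repeat. At the end, each cycle has a single option and no count is critical.

At the first moment when a count is not critical, its expectation is still $\mu_m$. After that moment, the expectation of $r_m$ can fall by at most $a_m\le3$, and that of $r_m^\pm$ can rise by at most $b_m^\pm<3$. The final counts thus satisfy

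$$
r_m\ge\mu_m-3,\qquad r_m^\pm<\mu_m+3.
$$

With (4), this gives (b) and $r_m^\pm<\min\{r_m,K\}+6$. The counts are integers, so (c) follows.

**Step 5: Selecting coordinates.** Let $\mathcal W_m\subset\mathcal E_m\times\mathcal E'_m$ be the subspace defined by the following conditions in channel $m$:

- $x_j=x'_j$ at every root;
- $x_j=x'_j=0$ at every hidden position and at every root of a non-lone cycle.

Put $\mathcal W=\bigoplus_m\mathcal W_m$. In a non-lone cycle, call the arc from an exposed $j$ to $j^+$ a *link*. Its two *ends* are linear functionals on $\mathcal W$, the *tail* $x'_j$ and the *head* $x_{j^+}$. The link is *free* if neither $j$ nor $j^+$ is a root.

We claim that, for every subspace $\mathcal U\subset\mathcal W_m$ of dimension $d\ge1$, at least $2d$ ends of free links are nonzero on $\mathcal U$. Put $s=(k-r_m)_+$, and let $d_1,d_2$ be the dimensions of the projections of $\mathcal U$ to $\mathcal E_m$ and $\mathcal E'_m$. If one component of an element of $\mathcal U$ is zero, the other vanishes at the $r_m$ roots. By i), both projections have kernels of dimension at most $s$, so

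$$
d\le d_1+s,\qquad d\le d_2+s. \tag{5}
$$

If $d_1>0$, then $x_j$ is nonzero on $\mathcal U$ for at least $N-k+d_1$ positions $j$. None of them is hidden or the root of a non-lone cycle. Discard the $r_m^+$ positions of the form $\rho^+$, which include the roots of lone cycles. Each remaining $x_j$ is the head of a free link. By iii) and (c), their number is at least

$$
N-k+d_1-r_m^+\ \ge\ d_1+(K-r_m)_+\ \ge\ d_1+s .
$$

In the same way, $d_2>0$ yields at least $d_2+s$ tails. If both $d_1$ and $d_2$ are positive, the claim follows from (5). If $d_1=0$, then $d=d_2\le s$, and the tails alone number at least $2d$. The case $d_2=0$ is symmetric.

We now use Rado's theorem [14] in the form due to Perfect [15]:

> From finitely many nonempty finite sets of vectors, one can select one vector each so that the selection has rank at least $n$, provided that for every subfamily, the rank of its union plus the number of sets outside it is at least $n$.

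Apply this to the pairs of ends of the free links, with $n=\dim\mathcal W$. Each end involves a single channel, so the common kernel of the ends in a subfamily has the form $\mathcal U=\bigoplus_m\mathcal U_m$ with $\mathcal U_m\subset\mathcal W_m$. The subfamily has rank $n-\dim\mathcal U$. By the claim, at least $2\dim\mathcal U$ ends are nonzero on $\mathcal U$. They belong to at least $\dim\mathcal U$ free links, all outside the subfamily.

Hence we can select one end of each free link so that the selected ends vanish simultaneously only at $0\in\mathcal W$. For the two links at the root $\rho$ of a non-lone cycle, select the head $x_\rho$ and the tail $x'_\rho$.

**Step 6: Choosing the gains.** Form a *reduced system* from (1) as follows. On a non-lone cycle, each step $j\to\pi(j)$ belongs to one link. Replace its equation by $x_{\pi(j)}=0$ if the head of that link was selected, and by $x'_j=0$ otherwise. On lone cycles keep (1), with gain $\tau^\delta$ at the root and gain $1$ elsewhere. Here $\delta>0$ is smaller than every positive difference of two levels.

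We show that the reduced system has only the zero solution for large $\tau$. In $\mathcal E_m\times\mathcal E'_m$, choose a complement $\mathcal Z_m$ of $\{(\boldsymbol u,\boldsymbol u):\boldsymbol u\in\mathcal E_m\cap\mathcal E'_m\}$, and write

$$
(\boldsymbol x_m,\boldsymbol x'_m)=\tau^{\gamma_m}(\boldsymbol u_m,\boldsymbol u_m)+(\boldsymbol z_m,\boldsymbol z'_m),\qquad(\boldsymbol z_m,\boldsymbol z'_m)\in\mathcal Z_m.
$$

Suppose that nonzero solutions exist along a sequence $\tau\to\infty$. Normalize $(\boldsymbol u_m,\boldsymbol z_m,\boldsymbol z'_m)_{m=1}^M$ to unit norm and pass to a convergent subsequence. Marking limits by bars, put

$$
(\bar{\boldsymbol x}_m,\bar{\boldsymbol x}'_m)=(\bar{\boldsymbol u}_m,\bar{\boldsymbol u}_m)+(\bar{\boldsymbol z}_m,\bar{\boldsymbol z}'_m).
$$

These pairs are not all zero. The differences $\boldsymbol v_m=\boldsymbol z'_m-\boldsymbol z_m$ converge to $\bar{\boldsymbol v}_m=\bar{\boldsymbol x}'_m-\bar{\boldsymbol x}_m$.

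At the root of a non-lone cycle we have $v_\rho=0$. At the root of a lone cycle, (2) gives $v_\rho=O(\tau^{-\delta})$. So $\bar v_\rho=0$ at every root. If $\gamma_m>0$, then (b) and ii) give $\bar{\boldsymbol v}_m=\boldsymbol 0$, and hence $\bar{\boldsymbol z}_m=\bar{\boldsymbol z}'_m=\boldsymbol 0$ by the choice of $\mathcal Z_m$. Therefore

$$
\tau^{-\gamma_m}(\boldsymbol x_m,\boldsymbol x'_m)\longrightarrow(\bar{\boldsymbol x}_m,\bar{\boldsymbol x}'_m), \tag{6}
$$

which also holds, trivially, when $\gamma_m=0$. By (6), the limit satisfies all the replaced equations. In particular, all selected ends vanish on it.

Let $h$ be a hidden position. By (a) its level is positive, so $\bar x_h=\bar x'_h$. If its cycle is not lone, a replaced equation makes one of these two entries zero. If its cycle is lone with root $\rho$, adding the equations from $\rho$ to $h$ gives

$$
x_h=\tau^\delta x'_\rho+O(1)=O(\tau^{\gamma(\rho)+\delta})=o(\tau^{\gamma(h)}),
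$$

so $\bar x_h=0$ by (6). The limit is thus a nonzero element of $\mathcal W$ on which all selected ends vanish. This contradicts Step 5.

Fix a $\tau$ for which the reduced system is injective. It remains to choose gains on the non-lone cycles. Suppose that such a cycle has $\alpha$ steps in links with a selected head and $\alpha'$ steps in links with a selected tail. The two links at the root ensure that $\alpha,\alpha'\ge1$. Prescribe $g_{\pi(j)}/g_j=t^{\alpha'}$ on the former steps and $t^{-\alpha}$ on the latter. These ratios have product one, so such gains exist. As $t\to\infty$, the equations (1), suitably rescaled, converge to the reduced system. Injectivity is an open condition, so (1) has only the zero solution for large $t$. ∎

Theorem 1 assumes no relation between the subspaces of different channels, and the signals need not be distinct. Taking one subspace per channel and $K=k$ gives the setting of [1].

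**Corollary 1.** *Let $\mathcal E_1,\dots,\mathcal E_M\subset\mathbb C^N$, possibly all equal, satisfy the $k$-RFRP, and let $N\ge2k+5$. For generic $\boldsymbol G$, the shuffled modulated signal determines all $\boldsymbol x_m\in\mathcal E_m$.*

**Remark 1.** A nonzero polynomial is nonzero almost everywhere on a real box, and also on a product of unit circles. The gains may therefore be independent uniform phases, or independent uniform real numbers in $[1-\varepsilon,1+\varepsilon]$. With probability one, a single draw works for all signals.

### 2.1. Modulated Cross-Channel Unlabeled Compressed Sensing

Now let $\boldsymbol x_m=\boldsymbol D\boldsymbol\beta_m$, where $\boldsymbol D\in\mathbb C^{N\times p}$ and $\boldsymbol\beta_m$ is $k$-sparse, meaning $\|\boldsymbol\beta_m\|_0\le k$. The supports are unknown and may overlap. Following [1], $\boldsymbol D$ satisfies the *$K\times K$-RFRP* if all its $K\times K$ minors are nonzero.

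**Corollary 2.** *Let $p\ge2k$ and $N\ge3k+5$, and let $\boldsymbol D$ satisfy the $k\times k$- and the $2k\times2k$-RFRP. For generic $\boldsymbol G$, the shuffled modulated signal determines all $k$-sparse $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M$.*

*Proof.* Let each $\mathcal F_m$ consist of the spans of $k$ columns of $\boldsymbol D$. These satisfy the $k$-RFRP. The sum of two of them lies in a span of $2k$ columns, so it satisfies the $2k$-RFRP. Theorem 1 with $K=2k$ determines $\boldsymbol x_m$. Any $2k$ columns are independent, so $\boldsymbol x_m$ determines $\boldsymbol\beta_m$. ∎

Section 3 shows that the factor $3$ cannot be lowered for all such dictionaries. If each channel has its own generic dictionary, fewer samples suffice and no gains are needed. The proof is a dimension count in the spirit of [4], [5], [6], with one eigenvalue per channel in place of a single eigenvalue of the permutation.

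**Theorem 2.** *Let $p\ge k$ and $N\ge2k+1$. For generic $(\boldsymbol D_1,\dots,\boldsymbol D_M)\in(\mathbb C^{N\times p})^M$, the multiset of entries of $(\boldsymbol D_1\boldsymbol\beta_1\cdots\boldsymbol D_M\boldsymbol\beta_M)$ determines all $k$-sparse $\boldsymbol\beta_1,\dots,\boldsymbol\beta_M$.*

*Proof.* As in Step 1, it suffices to exclude $x'_j=x_{\pi(j)}$ for a fixed $\pi$ and fixed supports, with $\boldsymbol\beta_m\ne\boldsymbol\beta'_m$ for all $m$. Each channel is of one of three types:

1. $\boldsymbol\beta_m$ and $\boldsymbol\beta'_m$ are linearly independent;
2. exactly one of them is zero;
3. $\boldsymbol\beta'_m=\lambda_m\boldsymbol\beta_m\neq\boldsymbol 0$ with $\lambda_m\notin\{0,1\}$.

Let $M_1,M_2,M_3$ count the channels of each type, and put $e=2M_1+M_2+M_3$. Let $\mathcal L$ be the set of cycles that lie entirely in channels of type 3 and on which $\boldsymbol X$ is not identically zero. We may fix the types, which vector is zero in type 2, and $\mathcal L$, since there are finitely many choices. We bound the dimension of the set of pairs $(\boldsymbol\lambda,\boldsymbol X)$.

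A cycle that meets a channel of type 1 or 2 splits into arcs, each running from one such position $j$ to the next one, $\hat\jmath$. Given $\boldsymbol\lambda$, the entries $x_{\pi(j)},\dots,x_{\hat\jmath}$ are fixed nonzero multiples of $x'_j$. The arc thus has at most one parameter, and none if the types force $x'_j$ or $x_{\hat\jmath}$ to vanish. There are $N(2M_1+M_2)$ arc ends that are not forced to vanish, so the arcs contribute at most $N(2M_1+M_2)/2$ parameters.

Each cycle in $\mathcal L$ contributes one parameter. The product of the $\lambda_m$ along it is $1$, so its length is at least two. Choose cycles from $\mathcal L$ one at a time, each meeting a channel that the earlier ones miss, for as long as possible. Suppose that $q$ are chosen. Their product relations have linearly independent exponent vectors, so $\boldsymbol\lambda$ ranges over a set of dimension at most $M_3-q$. The chosen cycles occupy a position in every channel met by $\mathcal L$, so $|\mathcal L|-q\le(N-1)M_3/2$. The pairs $(\boldsymbol\lambda,\boldsymbol X)$ therefore have dimension at most

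$$
\frac{N(2M_1+M_2)}2+M_3+\frac{(N-1)M_3}2\ \le\ \frac{(N+1)e}2 .
$$

Given such a pair, the coefficient vectors have at most $ke$ parameters. Given these too, the relations $\boldsymbol D_m\boldsymbol\beta_m=\boldsymbol x_m$ and $\boldsymbol D_m\boldsymbol\beta'_m=\boldsymbol x'_m$ impose $Ne$ independent affine conditions on the dictionaries. The constructible set of all these data has dimension at most

$$
MNp+e\Big(\frac{N+1}2+k-N\Big)\le MNp .
$$

All coefficient vectors can be rescaled by a common factor, so every nonempty fiber over the dictionaries has positive dimension. The dictionaries that occur thus lie in a variety of dimension less than $MNp$. ∎

For $p=k$, Theorem 2 concerns generic $k$-dimensional subspaces in the unmodulated model of [1]. It lowers the bound given there from $2Mk$ to $2k+1$.

## 3. Explicit Examples

We now construct signals that cannot be distinguished. Both examples exchange samples only within rows, so the lower bounds also hold for the shuffles of [1], [2]. Channels that are not mentioned carry the zero signal.

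**Proposition 1.** *Let $M\ge2$ and $k\le K\le N<K+k$. There is a family of two subspaces satisfying i) and ii) of Theorem 1 for which recovery fails with every $\boldsymbol G$. Likewise, for $2k\le N<3k$ and any $p\ge2k$, some dictionary with the $k\times k$- and the $2k\times2k$-RFRP fails with every $\boldsymbol G$.*

*Proof.* Identify a polynomial with its values at $1,\dots,N$. Let $\mathcal E$ consist of the polynomials of degree less than $k$, and put

$$
\varphi(t)=1+\prod_{i=1}^{K-k}(t-i),\qquad\mathcal E'=\varphi\,\mathcal E .
$$

Since $\varphi(i)\ge1$ at all sample points, both subspaces satisfy the $k$-RFRP. Their sum consists of polynomials of degree less than $K$, so it satisfies the $K$-RFRP.

For any gains, consider the equations $g_{(i,1)}f_1(i)=g_{(i,2)}f_2(i)$ for $K-k<i\le N$. There are at most $2k-1$ of them, so they have a nonzero solution $(f_1,f_2)\in\mathcal E\times\mathcal E$. Put

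$$
\boldsymbol X=(f_1,\ \varphi f_2),\qquad\boldsymbol X'=(\varphi f_1,\ f_2).
$$

The modulated signals agree in the first $K-k$ rows, where $\varphi=1$. In every other row they differ by a swap. At least one of $(\varphi-1)f_1$ and $(\varphi-1)f_2$ is a nonzero polynomial of degree less than $N$, so $\boldsymbol X\ne\boldsymbol X'$.

For the dictionary, take $K=2k$ and join generic bases of $\mathcal E$ and $\mathcal E'$. Division by $\varphi$ shows that these columns span all polynomials of degree less than $2k$, which gives the $2k\times2k$-RFRP. On any $k$ rows, each of the two subspaces projects onto $\mathbb C^k$, which gives the $k\times k$-RFRP. Appending generic columns preserves both properties. ∎

**Proposition 2.** *Let $M\ge4$ and $N\le2k$. For any $\boldsymbol D_1,\dots,\boldsymbol D_M\in\mathbb C^{N\times k}$, two different tuples $(\boldsymbol\beta_m)_{m=1}^M$ produce the same multiset of samples in every row.*

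*Proof.* If $\boldsymbol D_1\boldsymbol\beta_1=\boldsymbol D_2\boldsymbol\beta_2$ for a nonzero pair, compare $(\boldsymbol\beta_1,\boldsymbol 0)$ with $(\boldsymbol 0,\boldsymbol\beta_2)$. The same applies to channels 3 and 4. Otherwise $N=2k$, and both $(\boldsymbol D_1\ \boldsymbol D_2)$ and $(\boldsymbol D_3\ \boldsymbol D_4)$ are invertible. We can then find $\boldsymbol u_m$ in the column space of $\boldsymbol D_m$ with

$$
\boldsymbol u_1-\boldsymbol u_2=\boldsymbol u_3-\boldsymbol u_4=(0,\dots,0,1)^\top .
$$

Let $t_m$ be the last entry of $\boldsymbol u_m$, and put

$$
\boldsymbol X=(t_3\boldsymbol u_1,\ t_4\boldsymbol u_2,\ t_2\boldsymbol u_3,\ t_1\boldsymbol u_4),\qquad
\boldsymbol X'=(t_4\boldsymbol u_1,\ t_3\boldsymbol u_2,\ t_1\boldsymbol u_3,\ t_2\boldsymbol u_4).
$$

In the first $N-1$ rows, these differ by swapping channels 1 and 2 and swapping channels 3 and 4. Both last rows consist of $t_1t_3,\ t_1t_4,\ t_2t_3,\ t_2t_4$. Since $t_3-t_4=1$, the first two columns of $\boldsymbol X-\boldsymbol X'$ are $\boldsymbol u_1$ and $-\boldsymbol u_2$, which are not both zero. ∎

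Theorem 2 is therefore sharp for $M\ge4$. Gains can be absorbed into the $\boldsymbol D_m$, so for $M\ge4$ Corollary 1 is within four samples of optimal for *every* choice of $k$-dimensional subspaces with the $k$-RFRP.

## 4. Conclusion

Known generic gains make the number of samples per channel independent of the number of channels, for every finite union of subspaces with the RFRP. The worst-case threshold lies between $K+k$ and $K+k+5$, and we have not determined the additive constant. For generic channel dictionaries and at least four channels, the threshold is exactly $2k+1$, one more than sparse recovery needs without shuffling. These results concern uniqueness. Quantitative noise bounds and efficient decoding at these sample sizes remain open.
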